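# Tractable Function Norms and Generalization in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical learning theory regularizes with a norm of the predictor, whereas deep networks are regularized through their weights. Exact function norms of ReLU networks are NP-hard to compute, and the weighted $L_2$ norm, although easy to sample, does not detect memorization. We construct a function norm that can be estimated by sampling and also controls generalization.

We assume a Lipschitz loss, outputs in $[-1,1]$, and quantized inputs whose distribution has bounded density with respect to a known mixture of product distributions. The norm depends on the $n$ training inputs and on a chosen relative accuracy, but not on the labels. With high probability over the training set, it can be estimated to that accuracy, up to an additive $1/n$, in polynomial time from forward passes. On the same event it bounds the generalization gap of all networks simultaneously, up to $O(n^{-1/2})$, whatever their depth and width. On one-hidden-layer networks of any width, it is at most $n^{-1/4}$ times their variation norm, up to factors polynomial in the problem parameters and $\log n$.

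We also show that this cannot extend to two hidden layers. Assuming Ring-LWE with a quasi-polynomial modulus, every efficiently computable generalization bound that depends only on the function and the training set stays above a constant on some two-hidden-layer networks, for any sample size polynomial in their size.

## 1 Introduction

Penalizing a norm of the predictor is the classical way to make learning well posed. For linear models and kernel machines, the penalty has three properties at once: it depends only on the function, it can be evaluated, and it bounds the generalization gap.

For deep networks these properties have been hard to combine. Norms of the weights [5, 16] are easy to evaluate, but change with the parameterization. The variation norm of shallow networks [1, 4] and its deep counterparts [15, 17] depend only on the function. They are defined by an infimum over representations, however, and no efficient way to evaluate them on a given deep network is known. Kernel norms are exponentially large on most parity functions, although parities are small one-hidden-layer networks (cf. [6]).

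Rannen Triki, Berman and Blaschko [19] set out to recover all three properties. They proved that computing any function norm of a ReLU network is NP-hard, and proposed a sampled estimate of a weighted $L_2$ norm. Their generalization argument treats the learned function as fixed, and no such bound holds uniformly over networks (Lemma 1). Later work computes certified Lebesgue and Sobolev norms [10]. To our knowledge, no efficiently estimable norm has been shown to bound the gap of arbitrary networks while remaining small on shallow ones.

Our main result is such a norm (Section 4), for bounded outputs, Lipschitz losses, and quantized inputs dominated by a known mixture of product distributions. The network being regularized is arbitrary. The norm is small on one-hidden-layer networks of bounded variation norm and, in expectation, on some deep families. Under Ring-LWE, no tractable function-space bound, convex or not, is small on all polynomial-size two-hidden-layer networks with polynomially many samples (Section 3).

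The construction builds on several earlier ideas. Bounding the gap of a network through a simpler surrogate is the principle of compression and distillation bounds [11, 21]. We find the surrogate by a sampled version of the tensor-train SVD [18], in the manner of the Goldreich–Levin algorithm [8] and of improper learning of matrix product states [2]. Gopalan, Klivans and Meka [9] used the prefix structure of halfspaces to learn them from queries. Trace norms of unfoldings regularize explicitly stored tensors in [12], and our singular value estimates follow [7]. The new step combines these tools into a norm whose value can be estimated for every bounded function, including those with no good surrogate. The negative result adapts the natural proofs argument [20], using the pseudorandom function of [3].

## 2 Function norm based regularization

Inputs lie in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_j\subset\mathbb R$ has at most $q$ elements and $d,q\ge2$. The training set $\mathcal D=\{(x_i,y_i)\}_{i\le n}$, $n\ge2$, is drawn i.i.d. from $P$, and $S$ denotes its inputs. The loss $\ell(t,y)$ is 1-Lipschitz in $t\in\mathbb R$, with $|\ell(0,y)|\le1$. The risk and empirical risk are

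$$\mathcal R(f)=\mathbb E\,\ell(f(x),y),\qquad \hat{\mathcal R}(f)=\frac1n\sum_i\ell(f(x_i),y_i).$$

For a distribution $Q$ on $\mathcal X$, write $\|f\|_{p,Q}=(\mathbb E_Q|f|^p)^{1/p}$. Write also $\|f\|_{1,S}=\frac1n\sum_i|f(x_i)|$.

**Lemma 1.** *Let inputs follow the uniform distribution $Q$ on $\{0,1\}^d$, let labels be independent uniform signs, and let $\ell(t,y)=|t-y|$. If the training inputs are distinct, some ReLU network has $\|f\|_{2,Q}^2=n2^{-d}$, $\hat{\mathcal R}(f)=0$ and $\mathcal R(f)=1$.*

*Proof.* Take $f(x)=\sum_i y_i\max(0,1-\|x-x_i\|_1)$, noting that $\|x-x_i\|_1$ is affine on the cube. This function equals $y_i$ at $x_i$ and vanishes at all other vertices. ∎

Samples from $Q$ rarely see such spikes. Our norm will therefore compare the values of $f$ on $S$ with its behavior elsewhere. We measure its size against the usual complexity of shallow networks.

**Definition 1 (variation norm).** A *unit* is a function $x\mapsto\phi(w\cdot x)$, with $w$ arbitrary and $\phi:\mathbb R\to[0,1]$ nondecreasing. The norm $\|g\|_{\mathcal V}$ is the infimum of $\sum_k|a_k|$ over all representations $g=\sum_k a_ku_k$ on $\mathcal X$ by units $u_k$.

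Thresholds, sigmoids and rescaled ReLUs are units. There is no restriction on width.

## 3 Hardness of function-space bounds

We begin with the limit that any construction must respect.

**Definition 2.** A *tractable function-space bound* assigns a number $\Omega(f,\mathcal D)\ge0$ to each $f:\{0,1\}^d\to\{\pm1\}$ and each training set, and comes with a randomized polynomial-time algorithm. For the absolute loss and every $P$ with uniform inputs and labels $\pm1$, with probability at least $9/10$ over $\mathcal D$, the following must hold for all $f$:

(a) $\mathcal R(f)\le\hat{\mathcal R}(f)+\Omega(f,\mathcal D)$.

(b) Given $\mathcal D$ and the weights of any ReLU network computing $f$, the algorithm distinguishes $\Omega\le1/4$ from $\Omega\ge1/2$ with probability at least $2/3$.

The bound may be nonconvex and may use the labels.

**Assumption 1 (Ring-LWE [13]).** For $m$ a power of two, let $R=\mathbb Z[z]/(z^m+1)$. There are a constant $c$, a modulus $p_*$, and an efficiently samplable error distribution $\chi$ on $R$ with the following properties.

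- The modulus satisfies $p_*\ge2^{\log^3m}$. It is a product of at most $\log^3m$ distinct primes $p\le m^c$ with $p\equiv1\pmod{2m}$.
- Samples from $\chi$ have coefficients bounded by $m^2$.
- For $s,e_i\sim\chi$ and uniform $a_i\in R/p_*R$, polynomially many pairs $(a_i,a_is+e_i)$ are indistinguishable from uniform by polynomial-size circuits.

**Proposition 1.** *Under Assumption 1, let $\Omega$ be a tractable function-space bound and let $\alpha>0$. For all large $d$ and every $n\le2^{d-2}$, there is a network $g:\{0,1\}^d\to\{\pm1\}$ with at most $2^{\alpha d}$ threshold units in two hidden layers such that*

$$\Pr[\Omega(g,\mathcal D)>1/4]\ge3/4$$

*when $\mathcal D$ consists of $n$ uniform inputs labeled by $g$.*

On a finite domain a threshold is a difference of two ReLUs, so the statement also applies to ReLU targets. The proof rests on the following construction.

**Lemma 2.** *Under Assumption 1, for every $\alpha>0$ there is a distribution over such networks, with output weights bounded by 2, whose truth tables are indistinguishable from uniform signs by circuits of size $2^{O(d)}$.*

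*Proof.* See Appendix A. ∎

*Proof of Proposition 1.* Amplify the algorithm so that its error is $o(1)$ whenever (b) holds. Given a truth table $g$, draw $\mathcal D$ labeled by $g$, and run the algorithm on the lookup network $\sum_a g(a)\max(0,1-\|x-a\|_1)$. This test takes time $2^{O(d)}$.

Suppose $g$ is uniform. Let $f$ agree with $g$ on $S$ and have fresh random signs elsewhere. Then $\hat{\mathcal R}(f)=0$. At least three quarters of the cube is unsampled, so $\mathcal R(f)\ge1/2$ with probability $1-o(1)$. Hence, with probability at least $9/10-o(1)$, we have $\Omega(f,\mathcal D)\ge1/2$ and the algorithm answers "large" on $f$. The pairs $(f,\mathcal D)$ and $(g,\mathcal D)$ have the same law, so the same holds for $g$.

By Lemma 2, the test also answers "large" with probability at least $9/10-o(1)$ on the pseudorandom networks. By (b), these satisfy $\Omega(g,\mathcal D)>1/4$ with probability at least $8/10-o(1)$. Some network attains this average. ∎

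## 4 Generalization bound and optimization

**Assumption 2.** We know a mixture $Q=\sum_{c=1}^M\pi_cQ_c$ of product distributions with full support, and a number $D\ge1$, such that $P(x)\le DQ(x)$ for all inputs $x$.

Quantized Gaussian mixtures with diagonal covariances are examples. Nothing is assumed about the labels.

Fix $\gamma,\delta\in(0,1/2]$. Let $r$ be the largest power of two not exceeding $\sqrt n$. With $C_0$ a large absolute constant, put

$$\Lambda=C_0qd^2\log(nqM/\delta),\qquad T=550\,DM\Lambda\sqrt d.$$

The norm has two parts.

**Distance from low rank.** For $1\le j<d$, split an input into its first $j$ coordinates $a$ and its remaining coordinates $b$. Let $\|f\|_{c,j}$ be the trace norm of the matrix with entries $f(a,b)\sqrt{Q_c(a,b)}$. The Frobenius norm of this matrix is $\|f\|_{2,Q_c}$. Define

$$\Gamma(f)=\max_{c,j}\|f\|_{c,j},\qquad K(f)=\max_{c,j}\min_g\left\{\|f-g\|_{2,Q_c}+r^{-1/2}\|g\|_{c,j}\right\}.$$

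**Agreement with a simple function.** A *train of rank $\rho$* for component $c$ is a function

$$h(x)=Q_c(x)^{-1/2}B_1(x^1)\cdots B_d(x^d).$$

Here $x^j$ is the $j$th coordinate, and the matrices have at most $\rho$ rows and columns. The first is a row and the last is a column.

Let $\mathcal U_{c,\rho}$ consist of those trains with $\|h\|_{2,Q_c}\le2$ whose matrix entries lie in $[-1,1]\cap\xi\mathbb Z$, where $\xi=1/(4dn^2q^d)$. Let $w_c=\pi_cQ_c/Q$, and let $\operatorname{clip}$ denote truncation to $[-1,1]$. Define finite sets of atoms by

$$V_1=\{n^{-1/2}\mathbf 1_H:H\text{ a halfspace}\},$$

$$V_\rho=\{w_c\operatorname{clip}(\rho u/\sqrt n):c\le M,\ u\in\mathcal U_{c,\rho}\},\qquad\rho=2,4,8,\dots,2r.$$

Halfspace indicators span all functions on $\mathcal X$, because a generic linear form is injective on it. We can thus define

$$A(g)=\min\Big\{\frac{24D\Lambda}{n}\sum_\rho\rho^2\sum_{v\in V_\rho}|a_{\rho,v}|\ :\ g=\sum_{\rho,v}a_{\rho,v}v\Big\},$$

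$$L(f)=\min_g\big\{A(g)+D\|f-g\|_{1,Q}+\|f-g\|_{1,S}\big\}.$$

**Definition 3.** $N(f)=L(f)+(T/\gamma)K(f)$.

In finite dimension, infimal convolutions, maxima and sums of norms are norms. So $N$ is a norm on the space of all functions on $\mathcal X$.

In the following, running time counts arithmetic operations and evaluations of $f$. Eigenvalue computations are needed only to inverse-polynomial accuracy.

**Proposition 2 (main result).** *Under Assumption 2, set*

$$\beta_n=\sqrt{\frac{2\log(4/\delta)}n}+\frac1n,\qquad \varepsilon_n=\frac{C\,DMq\,d^{7/2}\log^2(nqM/\delta)}{\gamma\,n^{1/4}},$$

*where $C$ is an absolute constant. With probability at least $1-\delta$ over $\mathcal D$, the following hold simultaneously for all $f:\mathcal X\to[-1,1]$.*

(i) $|\mathcal R(f)-\hat{\mathcal R}(f)|\le N(f)+\beta_n$.

(ii) *A randomized algorithm, given $S$, $Q$ and evaluation access to $f$, returns with probability at least $2/3$ a number satisfying*

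$$|\hat N(f)-N(f)|\le\gamma N(f)+1/n.$$

*Its running time is polynomial in $n,d,q,M,D,1/\gamma$ and $\log(1/\delta)$.*

*Moreover, for every function $g$:*

(iii) *$N(g)\le\varepsilon_n\|g\|_{\mathcal V}$ for every training set, and $\mathbb E_S N(g)\le\varepsilon_n\Gamma(g)$.*

The proof is in Appendices B and C. The term $L$ bounds the gap, but its definition involves a search over exponentially many atoms. We never carry out that search. Queries to $f$ produce one surrogate $\tilde f$, and uniform convergence shows that $L(f)$ is within about $TK(f)$ of $\|f-\tilde f\|_{1,S}$. The term $K$ can be sampled directly. Adding a large multiple of it turns the remaining uncertainty into a small relative error.

On the uniform Boolean cube, $N+\beta_n$ with $\gamma=\delta=1/10$ satisfies Definition 2. Take $n=2^{d-2}$ and $\alpha<1/4$. The bound is then exponentially small on every one-hidden-layer network with $2^{\alpha d}$ units and output weights bounded by 2. Under Assumption 1, Proposition 1 rules this out for two hidden layers with the same parameters.

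The bound in terms of $\Gamma$ covers some deep functions. For instance, suppose a recurrent network reads the coordinates in order, has at most $B$ possible states at each step, and has output in $[-1,1]$. Each of its matrices has rank at most $B$, so $\Gamma\le\sqrt B$.

The exponent $1/4$ in terms of $\Gamma$ is optimal, even without computational constraints. For $n=2^{d-2}$, every sign function on the uniform cube has $\Gamma\le2^{d/4}=(4n)^{1/4}$. The proof of Proposition 1 shows, using (a) alone, that any valid bound averages at least $0.45-o(1)$ on random sign functions.

### 4.1 Regularized training

Take $\gamma=1/2$ and consider the objective $J(f)=\hat{\mathcal R}(f)+2\hat N(f)$. Taking medians of repeated estimates makes (ii) hold, with high probability, for every network that an optimizer evaluates.

**Corollary 1.** *On the event of Proposition 2, let $f,g$ be networks with outputs in $[-1,1]$ whose estimates satisfy (ii). If $J(f)\le J(g)$, then*

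$$\mathcal R(f)\le\mathcal R(g)+4\varepsilon_n\|g\|_{\mathcal V}+6\beta_n.$$

*Proof.* By (ii), $N-2/n\le2\hat N\le3N+2/n$. Applying (i) to both networks gives

$$\mathcal R(f)\le J(f)+\beta_n+2/n\le\mathcal R(g)+4N(g)+2\beta_n+4/n.$$

Now use (iii) and $1/n\le\beta_n$. ∎

The depth, width and weights of $f$ do not enter the guarantee.

## 5 Discussion and Conclusions

Under Assumption 2, a function norm can be estimated from forward passes, control the gap of arbitrary bounded networks, and be small on shallow targets with polynomially many samples. Under Ring-LWE, a second hidden layer in the target class defeats every tractable bound that ignores the parameterization.

The results have limits. We show that the objective can be evaluated efficiently, not that it can be minimized efficiently, and the polynomials are too large for direct use. Proposition 1 concerns the bound at the target itself, and does not exclude penalties that favor a modified copy of it. We do not know whether the mixture assumption can be removed, or whether a tractable norm can attain $n^{-1/2}$ in terms of $\|g\|_{\mathcal V}$ alone.

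## References

1. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
2. A. Bakshi et al. Learning the closest product state. *STOC*, 2025.
3. A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. *EUROCRYPT*, 2012.
4. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
5. P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
6. A. Daniely, E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.
7. A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *JACM*, 2004.
8. O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
9. P. Gopalan, A. Klivans, R. Meka. Learning functions of halfspaces using prefix covers. *COLT*, 2012.
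10. J. Gründler, M. Maibaum, P. Petersen. Certified and accurate computation of function space norms of deep neural networks. arXiv:2603.06431.
11. D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. *ICLR*, 2021.
12. M. Imaizumi, T. Maehara, K. Hayashi. On tensor train rank minimization: statistical efficiency and scalable algorithm. *NeurIPS*, 2017.
13. V. Lyubashevsky, C. Peikert, O. Regev. On ideal lattices and learning with errors over rings. *EUROCRYPT*, 2010.
14. R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
15. J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.
16. B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
17. G. Ongie, R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.
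18.⁠ I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
19. A. Rannen Triki, M. Berman, M. Blaschko. Function norms and regularization in deep networks. arXiv:1710.06703.
20. A. Razborov, S. Rudich. Natural proofs. *JCSS*, 1997.
21. T. Suzuki, H. Abe, T. Nishimura. Compression based bound for non-compressed network. *ICLR*, 2020.

# Supplementary Material

*Appendix A constructs the pseudorandom networks. Appendix B proves the generalization bound. Appendix C gives the estimation algorithm and completes the proof of Proposition 2.*

## A Pseudorandom networks with two hidden layers

The function and its security argument are those of [3]. We repeat the argument for our parameters and then count layers.

Choose a power of two $m$ with $m^{c+2}\le2^{\alpha d}<(2m)^{c+2}$, so that $2^d$ is polynomial in $m$. Draw $a$ uniformly from $R/p_*R$, draw $s_1,\dots,s_d\sim\chi$, and put

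$$u_x=a\prod_{j:\,x^j=1}s_j.$$

Let $v(u)\in\{0,\dots,p_*-1\}$ denote the constant coefficient of $u$. Define $g(x)=1$ if $v(u_x)<p_*/2$, and $g(x)=-1$ otherwise.

**Pseudorandomness.** Build a noisy table indexed by prefixes $x$:

$$U_\emptyset=a,\qquad U_{x0}=U_x,\qquad U_{x1}=U_xs_{|x|+1}+e_x,$$

with independent $e_x\sim\chi$. If one level is uniform, the next is indistinguishable from uniform by Assumption 1. A hybrid argument over the $d$ levels shows that the last level is pseudorandom.

Multiplication by $s_j$ increases the largest coefficient by a factor of at most $m^3$. Hence $U_x-u_x$ has coefficients bounded by $E=(2m^3)^d=2^{O(\log^2m)}$. Consider the event that some $v(U_x)$ lies within $E+1$ of $0$ or $p_*/2$ modulo $p_*$. For a uniform table its probability is $O(2^dE/p_*)$, which is negligible. The event is efficiently testable, so its probability is also negligible for $U$. Outside this event, $U_x$ and $u_x$ give the same signs. Thus the table of $g$ is pseudorandom.

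**Two hidden layers.** For each prime $p\mid p_*$, the polynomial $z^m+1$ has $m$ distinct roots $\omega$ modulo $p$, and $v(u)\equiv m^{-1}\sum_\omega u(\omega)\pmod p$. Let $b_p$ be the inverse of $mp_*/p$ modulo $p$. The Chinese remainder theorem gives

$$\frac{v(u_x)}{p_*}\equiv\Sigma(x):=\sum_{p,\omega}\frac{b_pu_x(\omega)\bmod p}{p}\pmod1.$$

Fix $p$ and $\omega$. Let $\lambda_j\in\{0,\dots,p-2\}$ be the discrete logarithm of $s_j(\omega)$ to a fixed primitive root, or let $\lambda_j=dp$ if $s_j(\omega)=0$. The integer $\lambda\cdot x\in[0,d^2p]$ determines $u_x(\omega)$. Indeed, it is at least $dp$ exactly when a selected factor vanishes, and otherwise it gives the logarithm of their product. Each summand of $\Sigma$ is therefore a linear combination of at most $d^2p+1$ threshold units. These form the first layer.

With $J=\lceil m\log^3m\rceil$ we have $0\le\Sigma<J$, so

$$g(x)=1+2\sum_{i=1}^{2J}(-1)^i\,\mathbf 1[\Sigma(x)\ge i/2].$$

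This is the second layer. The number of units is at most $J(d^2m^c+3)\le m^{c+2}$ for large $d$. This proves Lemma 2. ∎

## B Proof of the generalization bound

Write $P_n$ for the empirical mean.

There are at most $(q^d+1)^{d+1}$ halfspace indicators, by Sauer's lemma. Padding matrices with zeros gives $|\mathcal U_{c,\rho}|\le(3/\xi)^{dq\rho^2}$. For $C_0$ large enough we thus have

$$|V_\rho|\le e^{\Lambda\rho^2},\qquad 4n^2e^{-\Lambda}\le\delta/8.$$

Every $v\in V_\rho$ satisfies $|v|\le1$. Since $w_c^2Q\le Q_c$, it also satisfies $\mathbb E_Pv^2\le D\,\mathbb E_Qv^2\le4D\rho^2/n$.

**Lemma 3.** *Let $\varphi(t,y)$ be 1-Lipschitz in $t$, with $\varphi(0,y)=0$. With probability at least $1-\delta/8$, every $g$ with $A(g)\le2$ satisfies*

$$(P-P_n)\,\varphi(g(x),y)\le A(g)/2+1/n.$$

*Proof.* Let $Z$ be the supremum of $(P-P_n)\varphi(g(x),y)-A(g)/2$ over $A(g)\le2$. Taking $g=0$ shows $Z\ge0$.

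Let $\sigma_i$ be independent uniform signs. We use the contraction inequality with an offset [14]: for 1-Lipschitz functions $\varphi_i$ and any function $b$,

$$\mathbb E\sup_t\Big[\sum_i\sigma_i\varphi_i(t_i)+b(t)\Big]\le\mathbb E\sup_t\Big[\sum_i\sigma_it_i+b(t)\Big].$$

Together with symmetrization, it gives

$$\mathbb EZ\le\mathbb E\sup_{A(g)\le2}\Big[\frac2n\sum_i\sigma_ig(x_i)-\frac{A(g)}2\Big].\tag{1}$$

Let $\mathcal E$ be the event that $|\sum_i\sigma_iv(x_i)|\le6D\Lambda\rho^2$ for all $\rho$ and all $v\in V_\rho$. On $\mathcal E$, the supremum in (1) is zero by the definition of $A$. It is always at most $n$, because $\|g\|_\infty\le nA(g)/24$.

Since $\cosh t\le1+t^2$ for $|t|\le1$, Chernoff's bound and a union bound give

$$\Pr(\mathcal E^c)\le\sum_\rho2\exp\big(\Lambda\rho^2+4D\rho^2-6D\Lambda\rho^2\big)\le4e^{-\Lambda}.$$

Hence $\mathbb EZ\le4ne^{-\Lambda}$, and Markov's inequality yields $\Pr(Z>1/n)\le\delta/8$. ∎

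Apply Lemma 3 to the four functions $\pm(\ell(t,y)-\ell(0,y))$ and $\pm|t|$. By Hoeffding's inequality, we also have

$$|(P-P_n)\ell(0,y)|\le\sqrt{2\log(4/\delta)/n}$$

with probability at least $1-\delta/2$. The intersection of these five events is the event of Proposition 2.

*Proof of Proposition 2(i).* Put $\varphi(t,y)=\ell(t,y)-\ell(0,y)$. It suffices to show

$$|(P-P_n)\varphi(f(x),y)|\le L(f)+1/n.$$

The left side is at most 2, so we may assume $L(f)\le2$. The minimizer $g$ defining $L(f)$ then has $A(g)\le2$. By the Lipschitz property and Lemma 3, the left side is at most

$$A(g)/2+1/n+D\|f-g\|_{1,Q}+\|f-g\|_{1,S}\le L(f)+1/n.\qquad∎$$

We record one more consequence. On the same event, $|(P-P_n)|g||\le1+1/n\le A(g)$ whenever $A(g)=2$. By homogeneity,

$$\|g\|_{1,S}\le D\|g\|_{1,Q}+A(g)\qquad\text{for all }g.\tag{2}$$

## C Estimating the norm

In Lemmas 4–6, $|f|\le1$ and $1/\tau$ is a positive integer. "Efficiently" means in time polynomial in $1/\tau$ and the parameters of Proposition 2(ii). None of these lemmas uses the training set.

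### C.1 Distance from low rank

**Lemma 4.** *$K(f)$ can be estimated efficiently within $\tau$, with probability at least $9/10$.*

*Proof.* Fix $c$ and $j$, and let $s_1\ge s_2\ge\dots$ be the singular values of the corresponding matrix. Use the identity $z=\inf_{t>0}(t/2+z^2/(2t))$ with $z=\|f-g\|_{2,Q_c}$, and minimize over $g$ by soft thresholding. The minimum in the definition of $K$ becomes

$$\inf_{t>0}\Big\{\frac t2+\frac1{2t}\Big(\|f\|_{2,Q_c}^2-\sum_l(s_l-t/\sqrt r)_+^2\Big)\Big\}.$$

The second term is nonincreasing in $t$, and the optimal $z$ is at most 1. Restricting $t$ to $\{\tau,2\tau,\dots,1\}$ therefore changes the value by at most $\tau/2$.

For these $t$, at most $r/\tau^2$ summands are nonzero, and each is 1-Lipschitz in $s_l^2$. It thus suffices to estimate $\|f\|_{2,Q_c}^2$ and the $s_l^2$ to inverse-polynomial accuracy. The first is the mean of a bounded variable.

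The $s_l^2$ are the eigenvalues of the operator $\mathbb E_b[f(\cdot,b)\otimes f(\cdot,b)]$ on the $L_2$ space of prefixes. Each term has Hilbert–Schmidt norm at most 1. Replacing the expectation by $k$ sampled suffixes gives expected Hilbert–Schmidt error at most $k^{-1/2}$. By Weyl's inequality, this also bounds the expected largest change in an eigenvalue.

Repeat the argument with $k$ sampled prefixes. The squared singular values of the $k\times k$ matrix $k^{-1}[f(a_i,b_{i'})]$ then approximate the $s_l^2$ with expected maximum error at most $2k^{-1/2}$, and they also sum to at most 1. For polynomially large $k$, Markov's inequality and a union bound over $c,j$ finish the proof. ∎

### C.2 Finding a surrogate

**Lemma 5.** *Let $\kappa=K(f)+\tau$. With probability at least $9/10$, one can efficiently find, for all $c$ and all $\rho=1,2,4,\dots,r$, trains $f_{c,\rho}$ of rank $\rho$ such that*

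$$\|f-f_{c,\rho}\|_{2,Q_c}\le\kappa\sqrt{dr/\rho}.$$

*Proof.* Fix $c$ and $\rho$, and work in $L_2(Q_c)$. A matrix of trace norm $t$ is within Frobenius distance $t/\sqrt\rho$ of a matrix of rank $\rho$. Consequently, at every split $j$,

$$\operatorname{dist}(f,\text{ rank}\le\rho)\le K(f)\sqrt{r/\rho}.\tag{3}$$

We build spaces $E_j$ of functions of the first $j$ coordinates, each of dimension at most $\rho$. Start with the constants $E_0$. Given an orthonormal basis of $E_{j-1}$, multiply it by the normalized indicators of the values of coordinate $j$. This gives an orthonormal basis $(e_l)$ of $W_j=E_{j-1}\otimes L_2(\mathcal X_j)$, with at most $\rho q$ elements.

For $j<d$, consider the matrix

$$G_{ll'}=\mathbb E\big[e_l(a)f(a,b)f(a',b)e_{l'}(a')\big],$$

where the prefixes $a,a'$ and the suffix $b$ are independent. Each integrand has second moment at most 1, by orthonormality and $|f|\le1$. So $k$ samples give a symmetric estimate with $\mathbb E\|\hat G-G\|_F\le\rho q/\sqrt k$. Let $E_j$ be spanned by the top $\rho$ eigenvectors of $\hat G$, or by all of them if there are fewer.

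Let $\Pi_j$ project onto $E_j\otimes L_2(\mathcal X_{j+1}\times\dots\times\mathcal X_d)$. The ranges of these projections decrease with $j$, and $\Pi_0$ is the identity. The eigenvalues of $G$ are the squared singular values of $\Pi_{j-1}f$ at split $j$.

Since $\Pi_{j-1}$ is a contraction acting only on the prefix, (3) also holds for $\Pi_{j-1}f$ at that split. Using eigenvectors of $\hat G$ instead of $G$ loses at most $2\sqrt\rho\|\hat G-G\|_F$ in captured trace. Hence

$$\|\Pi_{j-1}f\|^2-\|\Pi_jf\|^2\le K(f)^2r/\rho+2\sqrt\rho\,\|\hat G-G\|_F.$$

Summing over $j<d$ bounds $\|f-\Pi_{d-1}f\|^2$.

Finally, $\Pi_{d-1}f$ is the projection of $f$ onto $W_d$. Estimate its coefficients $\mathbb E[fe_l]$ from $k$ samples, with expected total squared error at most $\rho q/k$. The result is a train of rank $\rho$, whose matrices consist of the eigenvector coordinates and these final coefficients.

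For polynomially large $k$, with probability at least $9/10$, sampling contributes at most $\tau^2$ to the squared error for every $c$ and $\rho$. The squared error is then at most $(d-1)K(f)^2r/\rho+\tau^2\le d\kappa^2r/\rho$. ∎

A train of rank $r$ has at least order $n$ parameters, so we cannot use it directly. We split it into increments and truncate each at its own height.

**Lemma 6.** *With probability at least $9/10$, one can efficiently find an efficiently evaluable function $\tilde f$ such that*

$$A(\tilde f)+D\|f-\tilde f\|_{1,Q}\le T(K(f)+\tau).$$

*Proof.* Take the trains of Lemma 5, fix $c$, and set $f_{c,1/2}=0$. The bound of that lemma also holds at $\rho=1/2$, because $\|f\|_{2,Q_c}\le\sqrt rK(f)$.

For $\rho=1,2,4,\dots,r$, the increment $h_\rho=f_{c,\rho}-f_{c,\rho/2}$ is a train of rank $2\rho$. Its norm satisfies

$$t_\rho:=\|h_\rho\|_{2,Q_c}\le3\kappa\sqrt{dr/\rho}.$$

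Discard zero increments. Successive QR factorizations compute $t_\rho$ and represent $h_\rho/t_\rho$ by matrices of operator norm at most 1. Round their entries toward zero to multiples of $\xi$. The resulting train $u_\rho$ satisfies

$$\|u_\rho-h_\rho/t_\rho\|_{2,Q_c}\le q^{d/2}\big((1+2\rho\xi)^d-1\big)\le1/n,$$

so $u_\rho\in\mathcal U_{c,2\rho}$.

Put $\theta_\rho=\sqrt n/(2\rho)$ and $\tilde h_{c,\rho}=t_\rho\theta_\rho\operatorname{clip}(u_\rho/\theta_\rho)$. Then $w_c\tilde h_{c,\rho}$ is a multiple of an atom in $V_{2\rho}$. Using $(|u|-\theta)_+\le u^2/(4\theta)$ and $1/n\le1/\theta_\rho$, we get

$$\|h_\rho-\tilde h_{c,\rho}\|_{1,Q_c}\le2t_\rho/\theta_\rho,\qquad A(w_c\tilde h_{c,\rho})\le24D\Lambda\,t_\rho/\theta_\rho.$$

Because $r\le\sqrt n$, summing the geometric series gives

$$\sum_\rho\frac{t_\rho}{\theta_\rho}\le6\kappa\sqrt{\frac{dr}n}\sum_\rho\sqrt\rho\le21\kappa\sqrt d.$$

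Define $\tilde f=\sum_cw_c\sum_\rho\tilde h_{c,\rho}$. Then $A(\tilde f)\le504\,DM\Lambda\kappa\sqrt d$. Since $\sum_cw_c=1$ and $w_cQ=\pi_cQ_c$,

$$\|f-\tilde f\|_{1,Q}\le\sum_c\pi_c\Big\|f-\sum_\rho\tilde h_{c,\rho}\Big\|_{1,Q_c}\le(1+42)\kappa\sqrt d.$$

The two bounds give the claim. ∎

### C.3 End of the proof of Proposition 2

*Proof of (ii).* Let $\tilde f$ be given by Lemma 6, and put $\Delta=A(\tilde f)+D\|f-\tilde f\|_{1,Q}$. Using $\tilde f$ in the definition of $L$ gives

$$L(f)\le\|f-\tilde f\|_{1,S}+\Delta.$$

Conversely, let $g$ attain $L(f)$. Applying (2) to $g-\tilde f$ gives

$$\|f-\tilde f\|_{1,S}\le\|f-g\|_{1,S}+D\|g-\tilde f\|_{1,Q}+A(g-\tilde f)\le L(f)+\Delta.$$

Let $\hat K$ be the estimate from Lemma 4, and return

$$\hat N(f)=\|f-\tilde f\|_{1,S}+(T/\gamma)\hat K.$$

Choose $1/\tau=\lceil2Tn/\gamma\rceil$. With probability at least $4/5$,

$$|\hat N(f)-N(f)|\le TK(f)+T\tau+T\tau/\gamma\le\gamma N(f)+1/n.\qquad∎$$

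*Proof of (iii).* Every unit $u$ is an average of halfspace indicators on $\mathcal X$, since $u=\int_0^1\mathbf 1[u>t]\,dt$. For the first claim it therefore suffices to bound $N(\mathbf 1_H)$. The atoms in $V_1$ give

$$L(\mathbf 1_H)\le A(\mathbf 1_H)\le24D\Lambda/\sqrt n.$$

At any split, $\mathbf 1_H(a,b)=\mathbf 1[\mu(a)\ge\nu(b)]$ for some real functions $\mu,\nu$. Replace their values by their ranks in the combined ordering, written with at most $d\log_2q+2$ bits. The comparison holds if the ranks are equal, or if the first differing bit favors $\mu$. This writes $\mathbf 1_H$ as a sum of at most $3d\log_2q$ terms.

Each term is the indicator of a union of rectangles $I_l\times J_l$, with the $I_l$ pairwise disjoint and the $J_l$ pairwise disjoint. Its trace norm is

$$\sum_l\sqrt{Q_c(I_l)Q_c(J_l)}\le1,$$

where the measures are the prefix and suffix marginals. Hence $\Gamma(\mathbf 1_H)\le3d\log_2q$. Since $K\le\Gamma/\sqrt r$ and $r>\sqrt n/2$, we obtain $N(\mathbf 1_H)\le\varepsilon_n$.

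For the second claim, we may assume $|g|\le1$ by homogeneity. Lemma 6 supplies a function $\tilde g$ that does not depend on $S$, so

$$\mathbb E_SL(g)\le A(\tilde g)+2D\|g-\tilde g\|_{1,Q}\le2T(K(g)+\tau).$$

Letting $\tau\to0$ gives

$$\mathbb E_SN(g)\le(2+1/\gamma)\,T\,\Gamma(g)/\sqrt r\le\varepsilon_n\Gamma(g).\qquad∎$$
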